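# Separation Rates for Clustering Latent Curves in Random Dot Product Graphs and Generalized Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 Research Goal

Latent position models turn community detection into a geometric problem. In the Random Dot Product Graph (RDPG) [21] and the Generalized Random Dot Product Graph (GRDPG) [13], each vertex carries a hidden vector, and a community may occupy a point, a subspace, or a curve. Koo [8, §3.2] proposed recovering communities that lie on disjoint curves of unit length. If the latent positions are visible and the curves are a distance $a$ apart, he observed that single linkage succeeds at a sample size that does not depend on the shape of the curves. The version in which only the graph is visible was left open.

We ask how small $a$ can be if every label is to be recovered from a graph on $n$ vertices. We consider dense graphs and a fixed number of uniformly sampled 1-Lipschitz curves, normalized as in Definition 1. We assume nothing about the dimension or the eigenvalues.

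| Setting | Separation that always suffices | Separation of a hard example |
|---|---|---|
| RDPG (Theorems 1, 2) | $C(\log n/n)^{1/5}$ | $c(\log n/n)^{1/5}$, against all estimators |
| GRDPG (Theorems 5, 6) | $Cn^{-9/50}(\log n)^{1/10}$ | $c_\epsilon n^{-9/50-\epsilon}$, against all estimators |
| Efficient methods (Theorems 3, 4) | $C(\log n/n)^{1/6}$ | $\frac14 n^{-1/6}(D+1)^{-2/3}$, against polynomials of degree $D\le\sqrt n-1$ |

The minimax exponent is therefore $1/5$ for the RDPG and $9/50$ for the GRDPG. An indefinite inner product makes the problem harder by a power of $n$. Both of these lower bounds use two known, smooth, simple, unit-speed curves, in a dimension that does not grow with $n$.

The third rate is attained, in both models, by spectral embedding followed by single linkage. Its lower bound uses an RDPG of growing dimension and applies only to low-degree polynomials.

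### 1.2 Notation

Write $A$ for the adjacency matrix, $X$ for the matrix with rows $x_i^\top$, and $J=I_{p,q}$. A subscript $V$ restricts to a vertex set. We use $\|\cdot\|$ for Euclidean and operator norms, $\preceq$ for the positive semidefinite order, $|B|=(B^2)^{1/2}$, and $\ell=\log n$. With two communities, the labels are written $\sigma_i=\pm1$ and are equally likely.

Throughout, $n$ is large. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\pi_0$ below and, in Theorem 6, on $\epsilon$. An event holds *with high probability* (w.h.p.) if its failure probability can be made smaller than any fixed power of $1/n$ by adjusting constants. We take unions of polynomially many such events without comment.

## 2 Literature Review

### 2.1 Random Dot Product Graphs on Curves

**Definition 1** (Curve Model). *Let $f_1,\dots,f_K$ be 1-Lipschitz maps from $[0,1]$ to the unit ball of $\mathbb R^d$, with $x^\top Jy\in[0,1]$ for all $x,y$ on the curves. Draw i.i.d. labels with $\mathbb P(z_i=k)\ge\pi_0>0$ and independent uniform $t_i\in[0,1]$. Set $x_i=f_{z_i}(t_i)$, and draw the edges independently with probabilities $x_i^\top Jx_j$. We require that $\Sigma=\mathbb E\,x_1x_1^\top$ commute with $J$. The separation is*
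$$a=\min_{k\ne l}\min_{s,t}\|f_k(s)-f_l(t)\|.$$
*Exact recovery means returning the partition induced by $z$.*

The condition on $\Sigma$ is vacuous for the RDPG, where $J=I$. For the GRDPG a normalization is needed, because $\mathbb O(p,q)$ changes Euclidean distances without changing the graph. Ours holds for the population spectral embedding, whose $\Sigma$ is diagonal.

### 2.2 Manifold Clustering and Spectral Embedding

Arias-Castro [3] studied the separation needed to cluster observed points near manifolds. Inference for latent curves in graphs appears in [14, 17], and for latent subspaces in [9].

Uniform bounds for the adjacency spectral embedding (ASE) [13] give exact recovery for any fixed disjoint curves, but their constants deteriorate with the smallest eigenvalue of $\Sigma$. Tang and Cape [16] allow growing dimension and indefinite kernels, assuming an eigengap at the cutoff. Yan and Levin [20] give minimax lower bounds for estimating latent positions, at a rate that does not depend on the signature. Separation alone gives no control of the smallest eigenvalue or of eigengaps, so these results do not determine our rates.

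When edge probabilities are a monotone function of distance, distances can be recovered by averaging over clusters of nearby vertices [6, 7]. We borrow this averaging idea. We also use eigenvalue thresholding [4], leave-one-out analysis [2], and deletion of the diagonal of a Gram matrix, as in [11].

Besides the Hoeffding and Chernoff bounds, we need two facts from [19, Corollary 4.4.8 and Theorem 6.2.1]. First, $\|A-XJX^\top\|\lesssim\sqrt n$ w.h.p. Second, if $\xi$ has independent centered entries in $[-2,2]$, then with probability at least $1-2e^{-t}$,
$$|\xi^\top B\xi-\mathbb E\,\xi^\top B\xi|\lesssim\|B\|_F\sqrt t+\|B\|t. \tag{1}$$

### 2.3 Lower Bounds

A block model with $1/a$ blocks and probability gap $a^2$ has, up to logarithms, a statistical threshold at $na^5\approx1$ and a low-degree threshold at $na^6\approx1$ [5, 10]. This analogy suggests our exponents $1/5$ and $1/6$, but not $9/50$.

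Our low-degree bound uses the cumulant method of Schramm and Wein [15]. Our GRDPG bound uses information percolation [1, 12], through the following case of the comparison theorem of Polyanskiy and Wu [12, Theorem 3].

**Lemma 1.** *Let $S$ take finitely many values, and let $\sigma$ be a function of $S$. Given $S$, let $Y_e\sim\mathrm{Bernoulli}(P_e(S))$ be independent, where $P_e$ ranges in a subinterval of $[1/4,3/4]$ of length $\omega_e$. Independently declare each $e$ open with probability $3\omega_e^2$. Let $\tilde Y$ list the open $e$ and their values $P_e(S)$. Then $I(\sigma;Y)\le I(\sigma;\tilde Y)$.*

*Proof.* Two laws for $P_e$ at total variation distance $\Delta$ give laws for $Y_e$ with KL divergence at most $\frac{16}3\omega_e^2\Delta^2$. By Pinsker's inequality, the channel $P_e\to Y_e$ contracts KL divergence by a factor $3\omega_e^2$. If $Z$ denotes all other outputs, then
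$$I(\sigma;Y_e\mid Z)\le3\omega_e^2I(\sigma;P_e\mid Z)=I(\sigma;\tilde Y_e\mid Z).$$
Replace the outputs one at a time. □

## 3 Results

We begin with the properties of the sample used in the upper bounds.

**Lemma 2.** *Fix $V\subset[n]$ with $|V|\ge n/3$, and an integer $M\in[\sqrt n,n^{9/10}]$. The following hold w.h.p.*

*(a) Every point on the curves has $M$ vertices of $V$ within distance $CM/n$.*

*(b) Consecutive sample points on each curve are within distance $C\ell/n$.*

*(c) $\|JX_V^\top X_VJ-X_V^\top X_V\|\lesssim\sqrt{n\ell}$.*

*(d) If $i,j\notin V$ and $w=x_i-x_j$ has $\|w\|\ge n^{-1/5}$, then $\|X_VJw\|^2\gtrsim n\|w\|^5$.*

*Proof.* For (a) and (b), cut each parameter interval into pieces of length about $CM/n$ or $C\ell/n$, and apply Chernoff's bound.

The matrix in (c) is a sum of independent matrices of Frobenius norm at most 2. They are centered because $J\Sigma J=\Sigma$. The sum has expected Frobenius norm at most $2\sqrt n$, and the bounded differences inequality applies.

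For (d), one of $|w^\top x_i|$ and $|w^\top x_j|$ is at least $\|w\|^2/2$. Hence $|w^\top x|\ge\|w\|^2/4$ on a parameter interval of length $\|w\|/4$, and
$$\mathbb E(x^\top Jw)^2=w^\top\Sigma w\ge\pi_0\|w\|^5/64.$$
The summands of $\|X_VJw\|^2$ lie in $[0,\|w\|^2]$, so Chernoff's bound gives failure probability $\exp(-cn\|w\|^3)$. □

Single linkage, stopped at $K$ clusters, is exact whenever all consecutive pairs on the curves have smaller dissimilarity than all pairs from different curves. Each upper bound verifies this condition. The estimators know only $K$ and $\pi_0$.

### 3.1 Random Dot Product Graphs

#### 3.1.1 A Twisted Ribbon

Our first example takes the two parallel segments of [8] and gives them a quarter twist near one end.

**Theorem 1.** *There are RDPG curve models consisting of two smooth, simple, unit-speed curves in $\mathbb R^4$, with $a\ge c(\ell/n)^{1/5}$, in which every estimator achieves exact recovery with probability $o(1)$. This holds even if the curves are known.*

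*Proof.* Let $b=c_1(\ell/n)^{1/5}$. Choose a smooth $\theta$ that equals $0$ on $[0,b]$ and $\pi/2$ on $[5b,1]$, with $|\theta'|\le1/(2b)$. Set
$$\gamma=b(\cos\theta,\sin\theta),\qquad u(t)=\int_{1/2}^t\sqrt{1-\|\gamma'\|^2},\qquad f_\pm=(2^{-1/2},u,\pm\gamma).$$
These are simple unit-speed curves in the unit ball. Their edge probabilities are
$$\tfrac12+u(t_i)u(t_j)+\sigma_i\sigma_j\gamma(t_i)^\top\gamma(t_j)\in[1/5,4/5].$$
If $|s-t|\le b$, then $\|f_+(t)-f_-(s)\|\ge2b-b$. Otherwise $|u(t)-u(s)|\ge b/2$. Thus $a\ge b/2$.

W.h.p. at most $10nb$ vertices have $t_i\le5b$, and at least $R=\lceil n^{1/10}\rceil$ have $t_i\le b$. Reveal all the $t_i$, and all labels except those of $R$ vertices with $t_i\le b$. For pairs of hidden vertices, delete the last term of the edge probability. This changes the law by $O(R^2b^4)=o(1)$ in KL divergence, and leaves $R$ independent binary tests.

A hidden label affects only the edges to vertices with $t_j\le5b$, each by $O(b^2)$. The divergence in each test is therefore at most $Cnb^5\le\ell/20$ for small $c_1$. The Bayes error of a test is at least $\frac14e^{-\mathrm{KL}}$ [18, Lemma 2.6]. So the success probability is at most $(1-n^{-1/20}/4)^R+o(1)=o(1)$. □

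#### 3.1.2 A Matching Estimator

Let $W$ be the set of uniform probability vectors on $M$-element subsets of $V$. Inner products between such averages can be estimated uniformly over $W$. A single row of $A$ is too noisy to be tested against all of $W$, so we first select a small subfamily.

**Algorithm 1:** Distance by Convex Covering.

**Data:** A symmetric matrix $H$ indexed by $V$, vectors $g,g'\in\mathbb R^V$, an integer $M$, a tolerance $\eta$.

**Result:** A distance estimate $\hat D$.

1. Without using $g,g'$, find $F\subset W$ with $|F|\le|V|$ such that each $w\in W$ has some $w'\in\operatorname{conv}F$ with $(w-w')^\top H(w-w')\le5\eta$. If there is no such $F$, take any singleton.
2. Let $\hat w$ minimize $w^\top Hw-2g^\top w$ over $\operatorname{conv}F$. Define $\hat w'$ from $g'$ in the same way.
3. Return $\hat D=\max\{0,(\hat w-\hat w')^\top H(\hat w-\hat w')\}^{1/2}$.

**Lemma 3.** *Let $y,y'$ and $(y_u)_{u\in V}$ be vectors, and write $y(w)=\sum_uw_uy_u$. Suppose that:*

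*(i) each of these vectors is within $\sqrt\eta$ of some $y(w)$ with $w\in W$;*

*(ii) $|w^\top Hw'-y(w)^\top y(w')|\le\eta$ for all $w,w'\in W$;*

*(iii) $|g^\top w-y^\top y(w)|\le\eta$ for all $w\in F$, and likewise for $g',y'$.*

*Then $\big|\hat D-\|y-y'\|\big|\le12\sqrt\eta$.*

*Proof.* Conditions (ii) and (iii) extend to convex hulls. In particular, $(w-w')^\top H(w-w')$ is within $4\eta$ of $\|y(w)-y(w')\|^2$.

Choose $w^{(u)}$ for each $y_u$ as in (i). This family is feasible in step 1, because $y(w)$ is within $\sqrt\eta$ of $y(\sum_uw_uw^{(u)})$.

For any feasible $F$, each $y(w)$ with $w\in W$ is within $3\sqrt\eta$ of $y(\operatorname{conv}F)$. So $y$ is within $4\sqrt\eta$ of that set. The objective in step 2 is within $3\eta$ of $\|y(w)-y\|^2-\|y\|^2$. Hence $\|y(\hat w)-y\|^2\le22\eta$, and likewise for $y'$. The total error is at most $(2+2\sqrt{22})\sqrt\eta$. □

**Theorem 2.** *One estimator achieves exact recovery w.h.p. in every RDPG curve model, of any dimension, with $a\ge C(\ell/n)^{1/5}$.*

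*Proof.* For each pair $i,j$, run Algorithm 1 with $V=[n]\setminus\{i,j\}$ and $H=A_V$. Let $g,g'$ be rows $i,j$ of $A$ restricted to $V$. Take $M=\lceil n^{4/5}\ell^{1/5}\rceil$ and $\eta=C(\ell/n)^{2/5}$. We apply Lemma 3 to the latent positions, conditionally on $X$.

Condition (i) is Lemma 2(a). In (ii), the diagonal contributes at most $1/M$. The remaining error is a sum of at most $M^2$ independent centered terms, each bounded by $2/M^2$. Hoeffding's inequality and a union over at most $n^{2M}$ pairs bound it by $C\sqrt{\ell/M}\lesssim(\ell/n)^{2/5}$. The same bound holds in (iii), because $F$ is independent of $g,g'$ and has at most $n$ elements.

All latent distances are thus estimated within $C(\ell/n)^{1/5}$. Apply single linkage and Lemma 2(b). □

### 3.2 Spectral Embedding and Its Limit

#### 3.2.1 Single Linkage after Thresholded ASE

Set $\tau=C_0\sqrt{n\ell}$ for a large constant $C_0$, and $r=(\tau/n)^{1/3}\asymp(\ell/n)^{1/6}$.

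**Definition 2** (Thresholded ASE). *Let $\Lambda$ hold the eigenvalues of $A_V$ that exceed $\tau$ in modulus, and let $U$ hold their orthonormal eigenvectors. The embedded points $\hat x_i$ are the rows of $U|\Lambda|^{1/2}$. Write $\Pi=UU^\top$ and $Q=I-\Pi$.*

**Lemma 4.** *In any curve model, for fixed $V$ with $|V|\ge n/3$, the following hold w.h.p.*

*(a) $\|QX_V\|\le2\sqrt\tau$, and $\|QX_VJx\|\lesssim r\sqrt\tau$ for all $x$ on the curves.*

*(b) $\max_i\Pi_{ii}\lesssim r^2/\tau$, and hence $\operatorname{rank}\Pi\lesssim1/r$.*

*(c) $\frac12\|x_i-x_j\|-Cr\le\|\hat x_i-\hat x_j\|\le2\|x_i-x_j\|+Cr$ for all $i,j\in V$.*

*Proof.* Drop the subscript $V$. Put $P=XJX^\top$, $G=XX^\top$ and $E=A-P$. W.h.p. $\|E\|\le\tau/4$ and, by Lemma 2(c),
$$-\tau G\preceq P^2-G^2\preceq\tau G.$$
Since $\tau G\preceq(G^2+\tau^2I)/2$, we obtain
$$G^2\preceq2P^2+\tau^2I\preceq4A^2+4E^2+\tau^2I\preceq4(|A|+\tau I)^2.$$
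The square root is operator monotone, so
$$G\preceq2(|A|+\tau I). \tag{2}$$
Let $\Psi=P(P^2+\tau^2I)^{-1/2}$. Then $\|\Psi\|\le1$ and
$$\Psi^2\preceq I-\tau^2(G^2+\tau G+\tau^2I)^{-1}\preceq G/\tau. \tag{3}$$
For $x$ on a curve, let $w_x$ be uniform on its $\lceil nr\rceil$ nearest vertices. By Lemma 2(a),
$$\|X^\top w_x-x\|\lesssim r,\qquad\|w_x\|\le r/\sqrt\tau. \tag{4}$$

*Part (a).* Inequality (2) gives $QGQ\preceq4\tau I$. Now write $QXJx=QPw_x+QXJ(x-X^\top w_x)$, and use $\|QP\|\le5\tau/4$ and (4).

*Part (b).* Splitting $e_i=w_{x_i}+(e_i-w_{x_i})$ and using (3) and (4) gives $\|\Psi e_i\|\lesssim r/\sqrt\tau$.

Let $Y=(P^2+\tau^2I)^{1/2}U\Lambda^{-1}$. Then $\Psi Y=PU\Lambda^{-1}=U-EU\Lambda^{-1}$, and $\|Y\|^2\le(5/4)^2+1\le4$. With $\varepsilon_i=\|e_i^\top EU\|$, it follows that
$$\|e_i^\top U\|\le Cr/\sqrt\tau+\varepsilon_i/\tau. \tag{5}$$

Let $\xi$ be column $i$ of $E$ with its $i$th entry set to zero, and let $E'=E-\xi e_i^\top-e_i\xi^\top$. Given $X$, these are independent, and both have norm at most $\|E\|$. For a retained eigenpair $(\lambda,u)$, put $R_\lambda=(\lambda I-E')^{-1}$. Then $u=R_\lambda(Pu+\xi u_i+e_i\xi^\top u)$. Since $e_i$ is an eigenvector of $E'$ orthogonal to $\xi$,
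$$\xi^\top u=\xi^\top R_\lambda Pu+(\xi^\top R_\lambda\xi)u_i,\qquad|\xi^\top R_\lambda\xi|\le\tau/12.$$
As $u$ varies, the first terms form the row vector $\sum_{k\ge0}\xi^\top E'^k\Psi Y\Lambda^{-k}$. By Cauchy–Schwarz, its squared norm is at most
$$8\sum_{k\ge0}2^k\tau^{-2k}\|\Psi E'^k\xi\|^2=:\xi^\top B\xi.$$
Here $B\succeq0$ depends only on $X$ and $E'$. When $\|E'\|\le\tau/4$, its trace is $O(\|\Psi\|_F^2)=O(nr^2/\tau)$. By (1), w.h.p. $\xi^\top B\xi\lesssim\ell nr^2/\tau\lesssim r^2\tau$. Including the diagonal entry of $E$, we get
$$\varepsilon_i\le Cr\sqrt\tau+(\tau/12+1)\|e_i^\top U\|.$$
Together with (5), this gives $\varepsilon_i\lesssim r\sqrt\tau$ and proves (b).

*Part (c).* Let $T=|\Lambda|^{1/2}\Lambda^{-1}U^\top XJ$. Then $\|\hat x_i-Tx_i\|\le\varepsilon_i/\sqrt\tau\lesssim r$, and (2) gives $\|T\|\le2$. This proves the upper bound.

For the lower bound, let $w=w_{x_i}-w_{x_j}$ and $v=X^\top w$, so that $v$ is within $Cr$ of $x_i-x_j$. The vector $Tv$ is within $\sqrt\tau\|w\|\le2r$ of $|\Lambda|^{1/2}U^\top w$. By (2),
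$$\|v\|^2\le2\big\||\Lambda|^{1/2}U^\top w\big\|^2+4\tau\|w\|^2.$$
Thus $\|v\|\le\sqrt2\|Tv\|+Cr$. □

Lemma 4(c) with $V=[n]$, together with Lemma 2(b), gives the following.

**Theorem 3.** *In every RDPG or GRDPG curve model with $a\ge C(\ell/n)^{1/6}$, single linkage on the thresholded ASE achieves exact recovery w.h.p.*

#### 3.2.2 A Low-Degree Lower Bound

Exact recovery of two communities yields an estimate of $\sigma_1\sigma_2$ with correlation tending to one. Slightly below the rate of Theorem 3, every low-degree polynomial can have vanishing correlation.

**Theorem 4.** *Let $D+1\le\sqrt n$ and $b=\frac14n^{-1/6}(D+1)^{-2/3}$. There is a two-community RDPG curve model, of dimension $O(1/b)$ and separation $\sqrt2b$, in which every polynomial $g$ of degree at most $D$ satisfies*
$$\big(\mathbb E[g(A)\sigma_1\sigma_2]\big)^2\le\mathbb E[g(A)^2]/n.$$

*Proof.* Let $m=\lfloor1/(8b)\rfloor\ge1/(16b)$ and $\phi(t)=m^{-1/2}(\cos2\pi kt,\sin2\pi kt)_{k=1}^m$. Take
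$$f_+=(2^{-1/2},b\phi,0),\qquad f_-=(2^{-1/2},0,b\phi).$$
Their speed is at most $2\pi mb\le1$. For a pair $e=ij$, put
$$\Delta_e=2x_i^\top x_j-1=2b^2\,\mathbf 1\{\sigma_i=\sigma_j\}\,\frac1{2m}\sum_{0<|k|\le m}\exp\big(2\pi\mathrm ik(t_i-t_j)\big).$$
For an edge set $B$, write $\Delta^B=\prod_{e\in B}\Delta_e$. Let $\kappa_B$ be the joint cumulant of $\sigma_1\sigma_2$ and $(\Delta_e)_{e\in B}$.

We first recall the reduction of [15]. Write $g=\sum_{|B'|\le D}g_{B'}S^{B'}$, where $S_e=2A_e-1$. Set $c_B=\sum_{B'\supset B}g_{B'}\mathbb E\Delta^{B'\setminus B}$. The moment–cumulant formula gives $\mathbb E[g\sigma_1\sigma_2]=\sum_Bc_B\kappa_B$.

Generate $S_e$ by choosing, with equal probability, an independent fair sign $\zeta_e$ or a sign of mean $2\Delta_e$. Then $\mathbb E[g\mid\zeta]=\sum_Bc_B2^{-|B|}\zeta^B$, so Jensen's inequality gives $\mathbb Eg^2\ge\sum_B4^{-|B|}c_B^2$. By Cauchy–Schwarz, it suffices to show that $\sum_{|B|\le D}4^{|B|}\kappa_B^2\le1/n$.

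If $B$ does not join vertex 1 to vertex 2, flipping the labels in the component of vertex 1 shows that $\kappa_B=0$. If $B$ has a component that avoids both vertices, then $\kappa_B=0$ by independence. So assume that $B$ is connected, contains 1 and 2, and has $v$ vertices and $s$ edges.

For $B'\subset B$, integrating $\Delta^{B'}$ over the $t_i$ retains only those frequency assignments that form a flow. A flow is determined by its values off a spanning forest. With or without a factor $\sigma_1\sigma_2$, the moment of $\Delta^{B'}$ therefore has modulus at most
$$(2b^2)^{|B'|}(2m)^{-\operatorname{rk}B'},$$
where $\operatorname{rk}$ is the size of a spanning forest. This rank is subadditive. The expansion of $\kappa_B$ over set partitions has total absolute weight at most $(s+1)^s$. Hence
$$|\kappa_B|\le\big(2b^2(D+1)\big)^s(2m)^{-(v-1)}.$$
There are at most $n^{v-2}(D+1)^{2s}$ such sets $B$. Put $\vartheta=16b^4(D+1)^4$. Then $\vartheta\le1/16$ and $n\vartheta/(4m^2)\le1/4$, so
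$$\sum_{|B|\le D}4^{|B|}\kappa_B^2\le\frac1n\sum_{v\ge2}\Big(\frac n{4m^2}\Big)^{v-1}\sum_{s\ge v-1}\vartheta^s\le\frac1n.\qquad\square$$

*Remark.* When $D\le n^{1/21}$, Theorem 2 recovers these same communities exactly. The example therefore separates unrestricted estimation from low-degree estimation.

### 3.3 Generalized Random Dot Product Graphs

#### 3.3.1 An Upper Bound

For indefinite $J$, the matrix $A$ no longer estimates a Euclidean Gram matrix. We compare its rows instead. Their components in the leading eigenspace can be compared directly. The remaining components vary slowly along the curves, so Algorithm 1 applies to them.

**Theorem 5.** *One estimator achieves exact recovery w.h.p. in every curve model, of any dimension and signature, with $a\ge Cn^{-9/50}\ell^{1/10}$.*

*Proof.* Fix $i,j$, and split the other vertices into halves $V_1,V_2$. Compute $\Pi$ and $Q$ from $A_{V_1}$. Condition on $X$ and $A_{V_1}$, assuming the conclusions of Lemmas 2 and 4. For $u\notin V_1$, write
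$$a_u=(A_{uv})_{v\in V_1}=X_{V_1}Jx_u+\xi_u,\qquad y_u=QX_{V_1}Jx_u.$$
The $\xi_u$ have independent centered entries. By Lemma 4(a) and Hoeffding's inequality, w.h.p.
$$\max_u\|y_u\|^2\lesssim n^{1/6}\ell,\qquad\max_{u,v}|y_u^\top\xi_v|\lesssim n^{1/12}\ell. \tag{6}$$

Run Algorithm 1 on $V_2$. Use $H_{uv}=a_u^\top Qa_v$ for $u\ne v$ and $H_{uu}=0$, with $g_u=a_i^\top Qa_u$ and $g'_u=a_j^\top Qa_u$. Take
$$M=\lceil n^{4/5}\rceil,\qquad\eta=Cn^{1/10}\sqrt\ell.$$
We check the conditions of Lemma 3 with $y=y_i$ and $y'=y_j$.

(i) By Lemmas 2(a) and 4(a), the squared approximation error is $O(\tau M^2/n^2)=O(n^{1/10}\sqrt\ell)$.

(ii) By (6), the missing diagonal and the terms linear in $\xi$ contribute $o(\eta)$. What remains is $\sum_{u\ne v}w_uw'_v\xi_u^\top Q\xi_v$. This is a centered quadratic form whose matrix has Frobenius norm at most $\sqrt n/M$ and operator norm at most $1/M$. Apply (1) with $t=3M\ell$. Uniformly in $w,w'\in W$, the form is $O(\sqrt{n\ell/M}+\ell)=O(n^{1/10}\sqrt\ell)$.

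(iii) Write $a(w)=\sum_uw_ua_u$. By (6), the error is $\xi_i^\top Qa(w)+o(\eta)$. By (ii) and (6),
$$\|Qa(w)\|^2\le w^\top Hw+n/M\lesssim n^{1/5}.$$
Now $\xi_i$ is independent of $F$ and of the vectors $a(w)$. Hoeffding's inequality gives error $O(n^{1/10}\sqrt\ell)$ for all $w\in F$. The same holds for $j$.

With $\mu=X_{V_1}J(x_i-x_j)$, we conclude that $\big|\hat D-\|Q\mu\|\big|\le12\sqrt\eta$.

Let $\Pi^\circ$ be $\Pi$ with its diagonal deleted, and set $Z=(a_i-a_j)^\top\Pi^\circ(a_i-a_j)$. Lemma 4(b) gives $\|\Pi-\Pi^\circ\|=o(1)$ and $\|\Pi^\circ\|_F\lesssim n^{1/12}$. By Hoeffding's inequality and (1),
$$Z=\mu^\top\Pi^\circ\mu+O\big((\|\mu\|+n^{1/12})\sqrt\ell\big)=\|\Pi\mu\|^2+o(\|\mu\|^2+\eta).$$
The dissimilarity $Z+\hat D^2$ therefore lies between $\|\mu\|^2/3-C\eta$ and $3\|\mu\|^2+C\eta$.

For consecutive points on a curve, $\|\mu\|^2\le n(C\ell/n)^2=o(1)$. For points on different curves, Lemma 2(d) gives $\|\mu\|^2\gtrsim na^5$. Single linkage succeeds once $na^5\ge C\eta$, which is the stated condition. □

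#### 3.3.2 A Matching Exponent

**Theorem 6.** *Fix $\epsilon\in(0,1/10)$. There are GRDPG curve models consisting of two smooth, simple, unit-speed curves in dimension $2\lceil1/\epsilon\rceil+7$, with $a\ge c_\epsilon n^{-9/50-\epsilon}$, in which every estimator achieves exact recovery with probability $o(1)$. This holds even if the curves are known.*

The construction uses the pairing $\alpha^\top\beta'+\beta^\top\alpha'$ that represents the off-diagonal blocks of the Popularity Adjusted Block Model in [8, 9]. Under this pairing, the labels at the tips of the curves interact only with hidden signs carried by other vertices. Those signs can be learned either from a very short piece of curve or through a long chain of weak interactions. We show that neither route supplies enough information.

*Proof.* Set $L=1+\lceil1/\epsilon\rceil$ and
$$b=n^{-9/50-\epsilon},\qquad\delta=b^{5/2},\qquad\lambda=n^{-1/2-\epsilon},\qquad h=\delta/\sqrt\lambda=n^{-1/5-2\epsilon}.$$
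Note that $h\le b$ and $b^3\le\lambda$.

*Step 1: a path.* Fix a smooth nondecreasing $\chi:[0,1]\to[0,1]$ with $\chi(0)=0$ and $\chi(1-s)=1-\chi(s)$, whose derivatives all vanish at the endpoints. Let $\kappa=\int\chi(1-\chi)\le1/4$. A *move* traverses a line segment with time profile $\chi$.

Define $(v(t),\alpha(t),\beta(t))\in\mathbb R\times\mathbb R^L\times\mathbb R^L$ on $[0,1]$ in four parts.

1. *Tip.* Rest at $(0,\delta e_L,0)$ for time $h$.
2. *Link.* Move to $(0,\delta e_1,0)$ in time $h$.
3. *Bend.* Move to $(b,0,0)$, then to $(b,-\kappa\delta e_1,0)$, then back to $(b,0,0)$. Each move takes time $b$.
4. *Spokes.* Divide the remaining time equally among round trips from $(b,0,0)$. The *row spokes of level $k$* go to $(b,\pm\lambda(e_k-e_{k+1}),0)$, for $1\le k<L$. The *column spokes* go to $(b,0,s)$, for $s\in\{\pm1\}^L$.

The bend contributes $b^2\delta(\kappa-\kappa/2-\kappa/2)e_1=0$ to $\int v\alpha$. By the symmetry of the spokes,
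$$\int v\alpha=\int v\beta=0,\qquad\alpha\beta^\top\equiv0,\qquad\int\beta\beta^\top=\nu I\quad\text{with }\nu\asymp1.$$

Let $\Gamma=\nu^{-1}\int\alpha\alpha^\top$, and let $\Pi_0$ be the projection onto $\mathbf 1^\perp$. The row spokes contribute a matrix comparable to $\lambda^2\Pi_0$. Since $b\delta^2=b^6$, the first three parts contribute between $cb^6e_1e_1^\top$ and $Cb^6I$. Also $\Pi_0+e_1e_1^\top\succeq cI$ and $\lambda^2\ge b^6$. Thus $\Gamma\asymp\lambda^2\Pi_0+b^6(I-\Pi_0)$ in the semidefinite order. Operator monotonicity gives
$$\Gamma^{\pm1/2}\asymp\lambda^{\pm1}\Pi_0+b^{\pm3}(I-\Pi_0). \tag{7}$$

*Step 2: the curves.* For a small constant $c_0$, set
$$f_\pm=\big(2^{-1/2},\ \pm c_0(v,\ \Gamma^{-1/4}\alpha,\ \Gamma^{1/4}\beta)\big).$$
Let $J$ fix the first two coordinates and swap the last two blocks. This is $I_{L+2,L}$ after an orthogonal change of coordinates. The matrix $\Sigma$ is block diagonal, and its last two blocks both equal $c_0^2\nu\Gamma^{1/2}$. So it commutes with $J$.

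By (7), the curves lie within $o(1)$ of $(2^{-1/2},0,0,0)$. The edge probabilities are
$$P_{ij}=\tfrac12+c_0^2\sigma_i\sigma_j\big(v_iv_j+\alpha_i^\top\beta_j+\beta_i^\top\alpha_j\big)=\tfrac12+o(1). \tag{8}$$

We bound the speed using (7), omitting the factor $c_0$. On the link, $\alpha'\perp\mathbf 1$, so the speed is $O(\delta/(h\sqrt\lambda))=O(1)$. On the bend it is $O(1+\delta/b^{5/2})=O(1)$. On the spokes it is $O(\sqrt\lambda)$. Choose $c_0$ so that the speed is at most $1/2$.

Along the whole path, $v/b+\mathbf 1^\top\alpha/\delta\ge3/4$. As a linear functional of $(v,\Gamma^{-1/4}\alpha)$, this expression has norm at most $1/b+\|\Gamma^{1/4}\mathbf 1\|/\delta\lesssim1/b$. It takes opposite signs on the two curves, so $a\gtrsim b$.

Finally, append to both curves the same three coordinates $n^{-2}(t,\cos\theta(t),\sin\theta(t))$, with positive signature. Choose the smooth function $\theta$ to make the speed exactly one. The curves are now simple, their separation has not decreased, and $\Sigma$ still commutes with $J$. Each edge probability changes by at most $2n^{-4}$, so the joint law changes by $o(1)$ in total variation. It remains to analyze (8).

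*Step 3: revealing information.* Tell the estimator the part in which each vertex lies. For link and bend vertices, reveal $(\sigma_i,t_i)$. For a row vertex $u$ of level $k$ and a column vertex $j$, write
$$\sigma_u\alpha_u=\varrho_us_u\lambda(e_k-e_{k+1}),\qquad\sigma_j\beta_j=\varrho_j(s_{j1},\dots,s_{jL}),$$
where $\varrho_u,\varrho_j\in[0,1]$ and the $s$ variables are signs. For every spoke vertex, reveal its label, its value of $\varrho$, whether it is a row or a column vertex, and its level if it has one. Also reveal every $s_{j1}$.

Condition on this information. The tip labels and the remaining signs are independent and uniform. W.h.p. the tip and the link each contain between $nh/2$ and $2nh$ vertices.

Fix a tip vertex $i$, and reveal the other tip labels as well. By (8), the only pairs whose probabilities involve hidden signs consist of a column vertex $j$ and one of the following.

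| Other endpoint | Hidden signs involved | Length of range of $P_e$ | Anchor? |
|---|---|---|---|
| $i$ | $\sigma_i,\ s_{jL}$ | at most $2\delta$ | no |
| another tip vertex, or a link vertex | $s_{jL}$ | at most $2\delta$ | yes |
| row vertex $u$ of level $k\ge2$ | $s_u,\ s_{jk},\ s_{j,k+1}$ | at most $4\lambda$ | no |
| row vertex $u$ of level 1 | $s_u,\ s_{j2}$ | at most $4\lambda$ | yes |

The last column defines the *anchor* pairs. A pair that is not an anchor depends on its signs through $\sigma_is_{jL}$ or $s_u(s_{jk}-s_{j,k+1})$. Its probability is unchanged when all of its hidden signs are flipped.

*Step 4: percolation.* Apply Lemma 1. Pairs of the first two kinds are open with probability $12\delta^2$. Pairs of the last two kinds, which we call row pairs, are open with probability $48\lambda^2$.

Join two hidden signs if an open pair involves both. Suppose that no open anchor meets the component of $\sigma_i$. Flipping that component then preserves $\tilde Y$, so $\sigma_i$ remains uniform. Therefore $I(\sigma_i;A)$, in bits, is at most the probability that some open anchor meets the component.

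On that event, there is a shortest chain of distinct open pairs in which consecutive pairs share a hidden sign. It starts with a pair $(i,j)$, passes through row pairs only, and ends at an anchor.

The expected number of open starting pairs is at most $12n\delta^2$. Each pair involves at most three signs, and each sign occurs in at most $n$ row pairs. So each additional row pair multiplies the expected number of chains by at most
$$\vartheta=144n\lambda^2=144n^{-2\epsilon}.$$
There are two ways for the chain to end.

- It ends at a tip or link vertex. The preceding pair involves at most one sign $s_{jL}$, so the last step contributes a factor of at most $4nh\cdot12\delta^2$.
- It ends at a row pair of level 1. The first row pair has level $L-1$, and consecutive levels differ by at most one. The chain therefore contains at least $L-1$ row pairs.

Summing the geometric series, we obtain
$$I(\sigma_i;A)\lesssim n^2\delta^4h+n\delta^2\vartheta^{L-1}\lesssim n^{-12\epsilon}+n^{1/10-2}=o(1).$$

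*Step 5: conclusion.* Let $R\asymp nh\to\infty$ be the number of tip vertices. Given the graph and the revealed information, each tip label retains $1-o(1)$ bits of entropy, even when all other tip labels are known. By the chain rule, the tip labels jointly retain $(1-o(1))R$ bits. The correct partition, together with one revealed label, would determine all of them. Fano's inequality now shows that exact recovery has probability $o(1)$. □

## 4 Summary

For the curve models of Definition 1, the separation needed for exact recovery is of order $(\log n/n)^{1/5}$ in the RDPG and $n^{-9/50+o(1)}$ in the GRDPG. The method suggested by [8], spectral embedding followed by single linkage, succeeds at order $(\log n/n)^{1/6}$ once the embedding dimension is chosen by thresholding. When the latent dimension is unrestricted, no polynomial of degree $n^{o(1)}$ improves that exponent.

The estimators in Theorems 2 and 5 use exhaustive search. Theorem 4 is evidence, but not a proof, that no polynomial-time method attains their rates. We have not determined the logarithmic factor for the GRDPG, the best efficient rate in fixed dimension, or the rates for sparse graphs.
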